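\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\L{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}

\title{When common random number simulations converge faster than the Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether finitely many common random number (CRN) simulations
display a convergence rate that the Markov chain really has. For smooth,
monotone, reversible chains the expected CRN distance decays at exactly the
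right rate. We show, in every dimension, that the simulated distances decay at a
strictly faster exponential rate unless a slowest eigenfunction of the chain
evolves as a Gaussian autoregression. Outside this case, a Wasserstein bound
estimated from $M$ replicates falls below the true distance after order $\log M$
iterations, together with its whole confidence interval. We prove the same for
the usual, non-monotone, CRN simulation of the semi-conjugate linear regression
Gibbs sampler. This holds for arbitrary data and priors, provided that the
degrees of freedom are at least an absolute constant and at least the rank of
the design plus one.
\end{abstract}

\tableofcontents

\section{Introduction}

Anyone who runs a Markov chain Monte Carlo (MCMC) algorithm must decide how many
iterations to discard. Analytic bounds on the distance to stationarity are hard
to obtain and often very conservative, so it is attractive to estimate a bound
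by simulation. In common random number (CRN) simulation, two copies of the chain
are driven by the same random inputs and the distance between them is recorded.
Building on \cite{johnson}, Sixta, Rosenthal and Brown \cite{srb} bound the
Wasserstein distance to stationarity by a constant times a moment of this
distance. They estimate the moment from $M$ replicates, attach a confidence
interval, and plot the result on a log scale against the iteration number $N$.

Work on the quality of CRN bounds has concentrated on the expected distance. CRN
is an optimal coupling for Gibbs samplers with Gaussian targets
\cite[Lemma 1]{ceriani}, and it is optimal among coordinatewise couplings for
monotone iterated random functions \cite[Theorem 4.8]{sr}. These results, like
the guarantees of \cite{srb}, describe $M\to\infty$ with $N$ fixed. A
convergence rate, however, is read from a plot in which $M$ is fixed and $N$
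grows. We ask how the slope of that plot compares with the true rate.

In Theorem \ref{thm:main} we answer this for smooth, monotone, reversible chains
on $\mathbb{R}^q$. The plotted slope is strictly too steep unless a slowest
eigenfunction, observed along the chain, is a Gaussian process. Since the
expected CRN distance has the exact rate for these chains, there is no slack to
absorb the error, and the simulated upper bound eventually stops being an upper
bound. To keep it valid for $N$ iterations, $M$ must be exponential in $N$
(Lemma \ref{lem:fail}).

In Theorem \ref{thm:reg} we reach the same conclusion for the linear regression
Gibbs sampler simulated in \cite[Section 6]{srb}. Its CRN maps need not be
monotone or contractive, and its posterior may have several modes, so it is not
evident that the two copies approach each other at all. We show that, with
enough degrees of freedom, they do so for every data set and prior, and always
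strictly faster than the chain converges.

Section \ref{sec:back} fixes notation. Section \ref{sec:main} states the general
result and relates it to earlier work. Section \ref{sec:reg} treats the
regression sampler, including data for which the simulated bound is nearly zero
while the total variation distance is nearly one. The longer proofs are in
Section \ref{sec:app}.

\section{Background and Notation}\label{sec:back}

\paragraph{Distances and order} The state space $\X\subset\mathbb{R}^q$ is a
product of open intervals. We write $\|\cdot\|$ for the $\ell^1$ norm, $W_p$ for
the associated Wasserstein distance, and $\|\cdot\|_{TV}$ for total variation.
Vectors are ordered coordinatewise, with minimum $x\wedge y$ and maximum
$x\vee y$. ``Increasing'' is meant in the weak sense. The positive constants
$C,c$ may change from line to line.

\paragraph{CRN and the simulated bound} Let $T_{\theta_1},T_{\theta_2},\ldots$
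be i.i.d.\ random maps of $\X$ with transition kernel $P$ and stationary
distribution $\pi$. A CRN pair is $X_n=T_{\theta_n}(X_{n-1})$,
$Y_n=T_{\theta_n}(Y_{n-1})$. Take $X_0=x$ and $Y_0\sim\nu$, and suppose that
$K_s$, the norm of $d\pi/d\nu$ in $L^{s/(s-1)}(\nu)$, is finite. For
$r\ge p\ge1$ and $s\ge1$, the bound of \cite[Section 3]{srb} is
\begin{equation}\label{eq:srb}
W_p(\L(X_N),\pi)\le K_s^{1/r}E\big[\|X_N-Y_N\|^{rs}\big]^{1/(rs)}.
\end{equation}
Let $\hat m$ and $\hat\sigma$ be the sample mean and standard deviation of
$\|X_{N,i}-Y_{N,i}\|^{rs}$ over $M$ independent pairs. The \emph{simulated
bound} is
\[
\hat B_{N,M}=K_s^{1/r}\big(\hat m+z_*\hat\sigma/\sqrt M\big)^{1/(rs)}.
\]
With $z_*=0$ this is the point estimate. With $z_*$ a normal quantile it is the
upper end of the confidence interval in \cite[Lemma 3.3]{srb}.

\paragraph{The true rate} For reversible $P$, let $\rho$ be the norm of $P$ on
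the mean-zero functions in $L^2(\pi)$.

\begin{definition}
The chain has a \emph{Gaussian slowest mode} if there is a nonzero
$\chi\in L^2(\pi)$ with $P\chi=\rho\chi$ such that $\{\chi(X_n)\}_{n\ge0}$ is a
Gaussian process when $X_0\sim\pi$. This process has correlations
$\rho^{|i-j|}$, so it is a first order autoregression.
\end{definition}

\section{Comparing the simulated and the true convergence rate}\label{sec:main}

We use the following conditions.
\begin{enumerate}
\item[(A1)] Almost surely $T_\theta$ is continuously differentiable and all
entries of its Jacobian matrix are positive everywhere.
\item[(A2)] $P$ is reversible and is a compact operator on $L^2(\pi)$. The
measures $\pi$ and $P(x,\cdot)$ have positive Lebesgue densities, and $\pi$ has
a finite second moment.
\item[(A3)] The map $f\mapsto Pf$ is continuous from $L^2(\pi)$ to $C^1(\X)$,
where functions and gradients converge uniformly on compact sets.
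\item[(A4)] $PV\le\gamma V+C$ for some $\gamma\in(0,1)$ and some continuous
$V\ge1$ with compact sublevel sets.
\end{enumerate}

We first record that the expected CRN distance has the correct rate.

\begin{lemma}\label{lem:eig}
Assume (A1)--(A3). Then $0<\rho<1$, and the space $\mathcal{H}=\ker(P-\rho)$ is
nonzero and has a finite basis of increasing $C^1$ functions. The sum $\phi$ of
this basis has strictly positive partial derivatives. If $X_0=x$ and $Y_0=y$,
then $E\|X_n-Y_n\|\le C_{x,y}\rho^n$. If $\phi(x)\ne0$, then for some $c_x>0$
and all $n\ge1$,
\begin{equation}\label{eq:lower}
\min\big\{W_1(\L(X_n),\pi),\ \|\L(X_n)-\pi\|_{TV}\big\}\ge c_x\rho^n .
\end{equation}
The proof is given in Section \ref{pf:eig}.
\end{lemma}

The excluded set $\{\phi=0\}$ is Lebesgue null, and it is a single point when
$q=1$. Our main result shows that the expectation in Lemma \ref{lem:eig} is
carried by exponentially rare trajectories.

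\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and assume that the chain has no Gaussian slowest mode. Then
there are $\rho_*<\rho$ and $C,c>0$ such that, for all initial values $x,y$ and
all $n\ge1$,
\[
\Pr\big(\|X_n-Y_n\|>\rho_*^n\big)\le C\big(V(x\wedge y)+V(x\vee y)\big)e^{-cn}.
\]
The proof is given in Section \ref{pf:main}.
\end{theorem}

If $V(x\wedge Y_0)+V(x\vee Y_0)$ is integrable, averaging over $Y_0$ gives
\begin{equation}\label{eq:outrun}
\Pr\big(\|X_n-Y_n\|>\rho_*^n\big)\le Ce^{-cn}\quad\text{for all }n\geq 1,
\text{ with }\rho_*<\rho .
\end{equation}

\begin{lemma}\label{lem:fail}
Suppose that \eqref{eq:lower} and \eqref{eq:outrun} hold, and fix $r,s,z_*$.
Then for all $M$ and $N$, with probability at least $1-CMe^{-cN}$,
\[
\hat B_{N,M}\le C(\rho_*/\rho)^N
\min\big\{W_1(\L(X_N),\pi),\ \|\L(X_N)-\pi\|_{TV}\big\}.
\]
For fixed $M$, this inequality almost surely holds for all large $N$.
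\end{lemma}
\begin{proof}
We have $\hat B_{N,M}\le K_s^{1/r}(1+z_*)\max_i\|X_{N,i}-Y_{N,i}\|$. Apply
\eqref{eq:outrun} with a union bound over $i$, and then \eqref{eq:lower}. The
last claim follows from the Borel--Cantelli lemma.
\end{proof}

A larger moment $rs$ or a wider confidence interval therefore cannot prevent the
failure. It also affects any total variation bound obtained by multiplying
$\hat B_{N,M}$ by a constant.

\begin{remark}\label{rem:gauss}
The Gaussian exception is needed, since the chain $X_n=\rho X_{n-1}+Z_n$ with
normal $Z_n$ has $X_n-Y_n=\rho^n(x-y)$. It is often easy to exclude. Suppose
that $\sup_xPV(x)<\infty$. Then some compact set has $P(x,\cdot)$-probability at
least $1/2$ for every $x$. Each $\chi\in\mathcal{H}$ is continuous, so
$\Pr(|\chi(X_1)|\le C\mid\chi(X_0))\ge1/2$. This is impossible for a
nondegenerate Gaussian pair with correlation $\rho>0$.
\end{remark}

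\begin{remark}
The order $\log M$ of the time to failure is correct. By \eqref{eq:srb} and
\eqref{eq:lower}, $E\hat m\ge c\rho^{rsN}$. If the moments of order $2rs$ of
$\|X_N-Y_N\|$ are bounded, Chebyshev's inequality gives $\hat m/E\hat m\to1$ in
probability whenever $M\rho^{2rsN}\to\infty$.
\end{remark}

\begin{example}[A multivariate two-block Gibbs sampler]\label{ex:rbm}
Consider a one-dimensional family of densities proportional to $e^{\eta u}g(u)$,
with $g$ continuous and positive on an interval. Its quantiles have a continuous
positive derivative in $\eta$, because
$\partial_\eta\Pr(U\le u)=\mathrm{Cov}(1_{U\le u},U)<0$. Now let $(x,u)$ have
density proportional to $e^{x^TAu}\prod_if_i(x_i)\prod_jg_j(u_j)$ on a unit
cube, where $A$ has positive entries and $f_i,g_j$ are continuous and positive
on $[0,1]$. Update $u$ and then $x$ by inverse distribution functions. The
$x$-chain satisfies (A1). Its transition density is bounded above and below and
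has bounded derivatives in the starting point, which gives (A2) and (A3).
Finally, $PV$ is bounded for $V(x)=\sum_i(x_i(1-x_i))^{-1/2}$. By Remark
\ref{rem:gauss}, Theorem \ref{thm:main} applies to all of these samplers.
\end{example}

\paragraph{Averages of random products} It is well known that a sample mean can
miss an expectation carried by rare events. Sharp results are given by Ben
Arous, Bogachev and Molchanov \cite{bbm} for sums of random exponentials and by
Chatterjee and Diaconis \cite{cd} for importance sampling. They explain scalar
affine recursions such as Example \ref{ex:flat}, where $X_n-Y_n$ is a product of
i.i.d.\ factors. For nonlinear or multivariate chains the factors depend on the
state and on the direction of $Y_n-X_n$, and their fluctuations might cancel.
Theorem \ref{thm:main} shows that such cancellation forces a Gaussian mode.

\paragraph{Lyapunov exponents} Doukhan and Truquet \cite{dt} relate the success
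of CRN for autoregressions to the sign of the Lyapunov exponent. Here the
relevant comparison is with $\log\rho$ rather than with zero. The closest result
known to us is that of Chappell \cite{chappell}, who bounds the mean Lyapunov
exponent of a gradient Brownian flow on a compact manifold by the leading
eigenvalue of the Laplacian. The Gaussian conclusion recalls the theorem of
Weiss \cite{weiss} on reversible autoregressions, where linearity is assumed.
Our proof uses increasing eigenfunctions as in \cite{nacu}, Kakutani's square
root martingale \cite{kakutani}, and Furstenberg's idea of extracting an
invariant structure from an equality of exponents \cite{furstenberg}. The
additional step is to show that reversibility turns this structure into Stein's
identity for the normal law.

\section{Gibbs sampler for a Bayesian linear regression model}\label{sec:reg}

\begin{example}[Semi-conjugate linear regression]
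Let $\bX$ be a $k\times q$ matrix of rank $q_0\ge1$, let
$\by\mid\beta,\sigma^2\sim N_k(\bX\beta,\sigma^2I)$, and take independent proper
priors $\beta\sim N_q(\beta_0,\Sigma)$ and
$\sigma^2\sim IG(\upsilon_0/2,\upsilon_0c_0^2/2)$. Put
$\alpha=(k+\upsilon_0)/2$.
\end{example}

\paragraph{The CRN recursion} Let $\tilde\beta(\sigma^2)$ be the conditional
posterior mean of $\beta$. Given common inputs $Z_n\sim N_q(0,I)$ and
$G_n\sim\mathrm{Gamma}(\alpha,1)$, set
\begin{equation}\label{eq:crn}
\begin{split}
\beta_n&=\tilde\beta(\sigma_{n-1}^2)+\Sigma^{1/2}
\big(I+\sigma_{n-1}^{-2}\Sigma^{1/2}\bX^T\bX\Sigma^{1/2}\big)^{-1/2}Z_n,\\
\sigma_n^2&=\big(\upsilon_0c_0^2+\|\by-\bX\beta_n\|_2^2\big)/(2G_n).
\end{split}
\end{equation}
This is the recursion of \cite[Section 6]{srb} with a definite square root of
the conditional covariance. It is the symmetric root when $\Sigma$ is a multiple
of $I$, as in their data example.

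Let $\sqrt{\ell_i}$, $i\le q_0$, be the nonzero singular values of
$\bX\Sigma^{1/2}$. Let $a_i$ and $\xi_i$ be the coordinates of $\bX\beta_0-\by$
and $\bX\beta_n-\by$ along the corresponding left singular vectors. Write
$\tau=e^t=\sigma_{n-1}^{-2}$ and $e^{t'}=\sigma_n^{-2}$. After a fixed rotation
of $Z$, one step of \eqref{eq:crn} reads
\begin{equation}\label{eq:red}
\xi_i=\frac{a_i}{1+\ell_i\tau}+\sqrt{\frac{\ell_i}{1+\ell_i\tau}}\,Z_i,\qquad
B=b+\tfrac12\sum_{i\le q_0}\xi_i^2,\qquad t'=\log G-\log B,
\end{equation}
where $2b=\upsilon_0c_0^2+\min_\beta\|\by-\bX\beta\|_2^2>0$. The $\sigma^2$-chain
is reversible, and $\rho$ now denotes its rate. The map $t\mapsto t'$ is in
general not monotone. A monotone representation of the same chain is obtained by
drawing each $\xi_i^2$ through its inverse distribution function.

\begin{lemma}\label{lem:mono}
If $k+\upsilon_0>4$, the monotone representation of the $\sigma^2$-chain
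satisfies (A1)--(A4) with $PV$ bounded. Hence it satisfies \eqref{eq:outrun} for
every $\nu$, and \eqref{eq:lower} holds for all but one value of $\sigma_0^2$.
Moreover, the chain is uniformly ergodic and $\phi$ is bounded.
The proof is given in Section \ref{pf:reg}.
\end{lemma}

For \eqref{eq:crn} itself, Jensen's inequality no longer compares the two rates,
because the derivative of the map changes sign. Let
$\lambda=E\log|\partial t'/\partial t|$ be the Lyapunov exponent of
\eqref{eq:red}, with $t$ stationary.

\begin{theorem}\label{thm:reg}
There is an absolute constant $k_0$ with the following property. For every
design, response and prior with $k+\upsilon_0\ge\max\{k_0,q_0+1\}$,
\[
\lambda<\log\rho<0 .
\]
For each $\rho_*\in(e^\lambda,\rho)$, the chain $X_n=(\beta_n,\sigma_n^2)$
simulated by \eqref{eq:crn} satisfies \eqref{eq:outrun}, uniformly over both
initial values. Thus Lemma \ref{lem:fail} applies for all but one value of
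$\sigma_0^2$.
The proof is given in Section \ref{pf:reg}.
\end{theorem}

The rank condition holds whenever $k>q$ or $\upsilon_0\ge1$. We have not
computed $k_0$, so the theorem does not decide the particular data set of
\cite{srb}. The James--Stein and variance component samplers of \cite{srb} are
also outside our hypotheses. The next two examples show that the accuracy at
which the simulated bound fails depends greatly on the posterior.

\begin{example}[A flat prior]\label{ex:flat}
With a flat prior on $\beta$ and $q_0=q$, the recursion is
$\sigma_n^2=b/G_n+A_n\sigma_{n-1}^2$, where $A_n=\|Z_n\|_2^2/(2G_n)$. Take
$k=20$, $q=4$ and $\upsilon_0=6$, the values in \cite{srb}. The mean of
$\sigma_n^2$ and the expected CRN distance both converge at rate $EA_1=1/6$. By
the law of large numbers, every simulated pair converges at rate
$e^{E\log A_1}=\exp(-\sum_{j=2}^{12}1/j)\approx0.122$. The rates differ, but
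both are so fast that the difference has little effect on a burn-in.
\end{example}

\begin{example}[Conflict between prior and data]
Let $q=1$, $\bX=e_1$, $\by=\alpha^{3/4}e_1+e_2$, $\beta_0=0$, $\Sigma=1$,
$\upsilon_0=2$ and $c_0=1$, and let $k\to\infty$. The posterior density of
$\beta$ is proportional to
$e^{-\beta^2/2}(\frac32+\frac12(\beta-\alpha^{3/4})^2)^{-\alpha}$, whose integral
is at least $c\alpha^{-3\alpha/2}$. Hence $\pi(\beta>\alpha^{3/4}/2)\to0$. With
the choice $\nu=N(0,1)\otimes IG(\alpha-2,1)$ of \cite[Lemma 6.2]{srb}, that
lemma gives $K_s\le K_1\le e^{O(k\log k)}$. Take $\sigma_0^2=1/\alpha$, $N=k^2$
and any $M\le\exp(k^{1/3})$.

With probability tending to one, all initial precisions are at least $\alpha/4$,
and all inputs satisfy $G\ge\alpha/2$ and $|Z|\le\alpha^{1/4}$. For such inputs
and $\tau\ge\alpha/4$, \eqref{eq:red} gives $|\xi_1|\le6\alpha^{-1/4}$, $B\le2$
and $e^{t'}\ge\alpha/4$. Also $|\partial t'/\partial t|\le20\alpha^{-1/2}$ by
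\eqref{eq:D} below. All simulated distances are then $O(e^{-2N})$, while
$\beta_N\ge\alpha^{3/4}-1$. Thus $\hat B_{N,M}\le e^{-k^2}$ with probability
tending to one, although $\|\L(X_N)-\pi\|_{TV}\to1$.
\end{example}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:eig}}\label{pf:eig}

\begin{proof}
By (A1), $P$ preserves increasing functions. Put $f_*(x)=\sum_ix_i$, which lies
in $L^2(\pi)$. Since $Pf_*$ is strictly increasing, $\rho>0$. By compactness,
$\rho$ or $-\rho$ is an eigenvalue with a mean-zero eigenfunction $f$. This $f$
takes both signs, so $|Pf|<P|f|$ everywhere, and $\rho<1$.

Let $\Pi$ and $\Pi_-$ be the projections onto $\ker(P-\rho)$ and $\ker(P+\rho)$.
We always use the $C^1$ versions of eigenfunctions given by (A3). By the
spectral theorem, $\rho^{-n}P^n(f-\pi f)$ tends to $\Pi f+\Pi_-f$ along even $n$
and to $\Pi f-\Pi_-f$ along odd $n$. The convergence holds in $L^2(\pi)$ and, on
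applying $P$ once more, in $C^1$. In particular,
\begin{equation}\label{eq:proj}
\tfrac12\big(\rho^{-n}P^n+\rho^{-n-1}P^{n+1}\big)(f-\pi f)\to\Pi f
\quad\text{in }C^1(\X).
\end{equation}
If $f$ is increasing, so are $\Pi f\pm\Pi_-f$ and $\Pi f$. If in addition
$\Pi f=0$, then $\Pi_-f$ is constant, and hence zero. Indicators of upper
orthants span a dense subspace of $L^2(\pi)$. It follows that
$\mathcal{H}\ne\{0\}$ and that $\mathcal{H}$, which has finite dimension, is
spanned by increasing functions.

The function $\phi$ is not constant, so $\nabla\phi\ge0$ is nonzero on an open
set. Fatou's lemma for nonnegative difference quotients, (A1) and (A2) give
\[
\rho\,\partial_i\phi(x)\ge
E\big[\nabla\phi(T_\theta(x))\cdot\partial_iT_\theta(x)\big]>0 .
\]
By (A3), $|P^nf(x)-\pi f|\le C_x\rho^n\|f\|_{L^2(\pi)}$ for $n\ge1$. Therefore
\[
E\|X_n-Y_n\|\le P^nf_*(x\vee y)-P^nf_*(x\wedge y)\le C_{x,y}\rho^n .
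\]
Finally, if $\phi(x)\ne0$, choose a bounded Lipschitz $f$ with
$C_x\|f-\phi\|_{L^2(\pi)}\le|\phi(x)|/2$. Then
$|P^nf(x)-\pi f|\ge\rho^n|\phi(x)|/2$, which gives \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Both copies stay between the copies started at $x\wedge y$ and $x\vee y$, so we
may assume that $x\le y$ and $x\ne y$.

\medskip\noindent\textbf{Step 1: Extend the pair process to infinitesimal pairs.}
Let $\mathcal{Z}$ consist of the triples $z=(x,e,\delta)$ with $e\ge0$,
$\|e\|=1$, $\delta\ge0$ and $x,x+\delta e\in\X$. Writing $\nabla T_\theta$ for
the Jacobian matrix, define
\[
u=\int_0^1\nabla T_\theta(x+t\delta e)\,e\,dt,\qquad
z'=\big(T_\theta(x),\,u/\|u\|,\,\delta\|u\|\big).
\]
The map $z\mapsto z'$ is continuous, so it defines a Feller chain $\{z_n\}$. For
$\delta>0$ this chain is the CRN pair started at $(x,x+\delta e)$. Set
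\[
\Phi(z)=\int_0^1\nabla\phi(x+t\delta e)\cdot e\,dt,\qquad
R(z,\theta)=\frac{\|u\|\,\Phi(z')}{\rho\,\Phi(z)} .
\]
Both are positive and continuous in $z$. With $R_j=R(z_j,\theta_{j+1})$,
\begin{equation}\label{eq:prod}
\phi(Y_n)-\phi(X_n)=\rho^n\big(\phi(y)-\phi(x)\big)\prod_{j<n}R_j .
\end{equation}
Since $P\phi=\rho\phi$, we have $ER=1$ for $\delta>0$. Fatou's lemma gives
$ER\le1$ for $\delta=0$. Thus $g(z)=-\log E\sqrt{R(z,\theta)}$ is nonnegative,
and $g(z)=0$ only if $R(z,\theta)=1$ almost surely. The function $g$ is
continuous because $\sqrt R$ is bounded in $L^2$.

Put $\bar V(z)=V(x)+V(x+\delta e)$ and $\gamma_1=(1+\gamma)/2$. By (A4), there
is $C_0$ such that $E_z\bar V(z_n)\le\gamma\bar V(z)+C_0$ for all $n\ge1$.
Outside the compact set $\K=\{\bar V\le2C_0/(1-\gamma)\}$, the right side is at
most $\gamma_1\bar V(z)$. Consequently,
\begin{equation}\label{eq:return}
\Pr\nolimits_z(z_0,\ldots,z_n\notin\K)\le\bar V(z)\gamma_1^n .
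\end{equation}
We distinguish two cases, according to whether some starting point has
$g(z_n)=0$ almost surely for all $n$.

\medskip\noindent\textbf{Step 2: If there is no such point, the bound holds.}
The functions $z\mapsto E_z\exp(-\sum_{j<n}g(z_j))$ are continuous, decrease in
$n$, and are eventually below one at each $z$. By compactness, for some $n_0$
and $\epsilon_0>0$ the $n_0$th function is at most $1-\epsilon_0$ on $\K$. For a
small $\eta>0$ there is then $\kappa<1$ such that
\[
E_z\Big[e^{-\sum_{j<n_0}g(z_j)}\big(1+\eta\bar V(z_{n_0})\big)\Big]
\le\kappa\big(1+\eta\bar V(z)\big)\quad\text{for all }z .
\]
Indeed, the left side is at most $1-\epsilon_0+C\eta$ on $\K$ and at most
$1+\eta\gamma_1\bar V(z)$ elsewhere. (This weighting is that of \cite{hm}.)
Iterating gives $E_ze^{-\sum_{j<n}g(z_j)}\le C\bar V(z)e^{-cn}$. The product
$\prod_{j<n}\sqrt{R_j}\,e^{g(z_j)}$ has mean one, so the Cauchy--Schwarz
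inequality gives
\begin{equation}\label{eq:quarter}
E_z\prod_{j<n}R_j^{1/4}\le Ce^{-cn}\qquad(z\in\K).
\end{equation}

Start in $\K$. By \eqref{eq:prod}, \eqref{eq:quarter} and Markov's inequality,
there is $\rho_1<\rho$ such that, with probability at least $1-Ce^{-cn}$, we have
$\phi(Y_j)-\phi(X_j)\le C\rho_1^j$ for all $j\ge n/2$. Choose
$\epsilon\in(0,1/2)$ and $\rho_2$ with $\rho_1^{1-\epsilon}<\rho_2<\rho$. Let
$J$ be the first visit to $\K$ after time $(1-\epsilon)n$. Since $\Phi$ is
bounded below on $\K$, \eqref{eq:return} shows that the event
\[
\big\{J<n,\ \|Y_J-X_J\|\le C\rho_1^{(1-\epsilon)n}\big\}
\]
has probability at least $1-Ce^{-cn}$. It is determined by the history
$\mathcal{F}_J$ up to time $J$. On this event, monotonicity gives
\[
E\big[\|Y_n-X_n\|\mid\mathcal{F}_J\big]
=P^{n-J}f_*(Y_J)-P^{n-J}f_*(X_J)\le C\|Y_J-X_J\|,
\]
because by (A3) the gradients of $P^jf_*$, $j\ge1$, are uniformly bounded on
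compact sets. Markov's inequality now gives
$\Pr(\|Y_n-X_n\|>\rho_2^n)\le Ce^{-cn}$, uniformly over starting points in $\K$.

For a general start, choose $\epsilon'>0$ with
$\rho_*=\rho_2^{1-\epsilon'}<\rho$. By \eqref{eq:return}, $\K$ is reached by
time $\epsilon'n$ except with probability $C\bar V(z)e^{-cn}$. The strong Markov
property gives the theorem in this case.

\medskip\noindent\textbf{Step 3: Otherwise, construct an invariant derivative.}
Suppose that from some starting point the chain stays in the closed set
$\{g=0\}$. Its Ces\`aro averaged laws are tight by the drift inequality. By the
Feller property, a limit point is an invariant law carried by $\{g=0\}$. Passing
to an ergodic component, we obtain an ergodic invariant law $m$ under which
$R=1$ almost surely.

The quantity $\delta\Phi(z)$ is then multiplied by $\rho$ at each step, so
stationarity forces $\delta=0$. The $x$-marginal of $m$ is $\pi$, the unique
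stationary law of $P$. Put $\zeta=e/\Phi(z)$. Then
\[
\zeta\ge0,\qquad\nabla\phi(x)\cdot\zeta=1,\qquad
\nabla T_\theta(x)\zeta=\rho\,\zeta',
\]
where the last identity restates $R=1$.

Let $\mathcal{C}$ be the space of $f\in C^1\cap L^2(\pi)$ for which $C\phi+f$
and $C\phi-f$ are increasing for some $C$. It contains $\mathcal{H}$ by the
definition of $\phi$, and $P/\rho$ preserves it with the same constant $C$. For
$f\in\mathcal{C}$ write $\partial f(z)=\nabla f(x)\cdot\zeta$, so that
$|\partial f|\le C$. Fatou's lemma, applied to difference quotients of
$P(C\phi\pm f)$ in the direction $\zeta$, gives
\[
\rho C\pm\partial(Pf)(z)\ge\rho C\pm\rho E[\partial f(z')\mid z].
\]
Since both signs are allowed,
\begin{equation}\label{eq:commute}
\partial(Pf)(z)=\rho E[\partial f(z')\mid z]\qquad m\text{-almost everywhere}.
\end{equation}

\medskip\noindent\textbf{Step 4: Derive Stein's identity.}
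Let $\Lambda(f)=\int\partial f\,dm$. By \eqref{eq:commute},
$\Lambda(Pf)=\rho\Lambda(f)$. Hence \eqref{eq:proj} and bounded convergence give
$\Lambda(f)=\Lambda(\Pi f)$. As $\Pi$ is an orthogonal projection of finite
rank, there is $\chi\in\mathcal{H}$ with
\begin{equation}\label{eq:stein}
\int\partial f\,dm=\int\chi f\,d\pi\qquad(f\in\mathcal{C}).
\end{equation}
We have $\chi\ne0$ because $\Lambda(\phi)=1$. By \eqref{eq:commute},
$\partial\chi(z_n)$ is a bounded stationary martingale, so it does not change
with $n$. By ergodicity it is a constant, and by \eqref{eq:stein} this constant
is $\omega=\int\chi^2d\pi$.

Fix real numbers $u_0,\ldots,u_n$. Define $f_n=e^{iu_n\chi}$ and
$f_j=e^{iu_j\chi}Pf_{j+1}$ for $j<n$. Their real and imaginary parts are bounded
elements of $\mathcal{C}$. The product rule, \eqref{eq:commute} and backward
induction give $\partial f_0=i\omega(\sum_ju_j\rho^j)f_0$. Now
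$\Psi(u)=\int f_0\,d\pi$ is the characteristic function of
$(\chi(X_0),\ldots,\chi(X_n))$ in stationarity, and \eqref{eq:stein} becomes
\[
\frac{\partial\Psi}{\partial u_0}=-\omega\Big(\sum_{j=0}^nu_j\rho^j\Big)\Psi .
\]
The function $\exp(-\frac\omega2\sum_{j,l}u_ju_l\rho^{|j-l|})$ solves the same
equation. By stationarity and induction on $n$, the two agree at $u_0=0$, and
hence everywhere. Thus $\chi$ is a Gaussian slowest mode, contrary to
assumption. Only the case of Step 2 can occur.
\end{proof}

\subsection{Proofs for the regression Gibbs sampler}\label{pf:reg}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Given $\tau$, the $\xi_i^2$ are independent, and each follows an exponential
family with natural parameter $-\tau/2$. So (A1) holds as in Example
\ref{ex:rbm}. In \eqref{eq:red} we have
$b\le B\le\bar B=b+\sum_i(a_i^2+\ell_iZ_i^2)$ for every $\tau$, and $\bar B$ has
all moments. Since $\alpha>2$, it follows that $\pi$ has a second moment and
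that $PV$ is bounded for $V=\sigma^2+\sigma^{-2}$. It also follows that the
density of $t'$ is bounded below on $[0,1]$ uniformly in $t$, which gives
uniform ergodicity. Positivity of the densities is clear. The conditional
expectation operator between $\tau$ and $\beta$ has squared Hilbert--Schmidt
norm
\[
\iint\pi(\tau\mid\beta)\pi(\beta\mid\tau)\,d\beta\,d\tau
\le\frac{E\bar B^\alpha}{\Gamma(\alpha)}\int_0^\infty\tau^{\alpha-1}e^{-b\tau}d\tau
<\infty,
\]
so $P$ is compact.

Let $E_0$ denote expectation under the prior on $\beta$, and put
$\hat f(B)=E[f(B/G)\mid B]$. The posterior of $\beta$ is the prior reweighted by
$B^{-\alpha}$. Hence
\[
Pf=\frac{E_0[\hat f(B)e^{-\tau B}]}{E_0[e^{-\tau B}]},\qquad
E_0\big[\hat f(B)^2B^{-\alpha}\big]\le C\|f\|_{L^2(\pi)}^2 .
\]
By the Cauchy--Schwarz inequality, the numerator of $Pf$ is smooth in $\tau$,
with $j$th derivative bounded by $C_je^{-b\tau}\|f\|_{L^2(\pi)}$. This proves
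(A3). The denominator is a Gaussian integral and is at least
$ce^{-b\tau}(1+\tau)^{-q_0/2}$. Thus $|\phi|\le C(1+\tau)^{q_0/2}$. The next
precision is at most $G/b$, so $\phi=P\phi/\rho$ is bounded. Finally,
\eqref{eq:outrun} follows from Remark \ref{rem:gauss} and Theorem
\ref{thm:main}, applied after the first step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Sums run over $i\le q_0$. Define
\[
w_i=\frac{\ell_i\tau}{1+\ell_i\tau},\qquad
m_i=\frac{a_i}{\sqrt{\ell_i(1+\ell_i\tau)}},\qquad
\bar\xi_i=\frac{a_i}{1+\ell_i\tau},
\]
\[
F=\tau B=b\tau+\tfrac12\sum w_i(Z_i+m_i)^2,\qquad
H=\tfrac12\sum w_i^2(Z_i+m_i)(Z_i+2m_i).
\]
Since $\partial_t\xi_i=-w_i(\xi_i+\bar\xi_i)/2$,
\begin{equation}\label{eq:D}
D:=\frac{\partial t'}{\partial t}
=\frac{\sum w_i\xi_i(\xi_i+\bar\xi_i)}{2B}=\frac HF,\qquad
|D|\le L:=1+\frac{\|a\|_2}{\sqrt{8b}} .
\end{equation}
In Steps 1--4, $t$ is stationary. Then $F\sim\mathrm{Gamma}(\alpha,1)$ is
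independent of $B$. Put
\begin{align*}
S(t)&=E[F\mid t]=b\tau+\tfrac12\sum w_i(1+m_i^2),\\
v(t)&=E[H\mid t]=\mathrm{Var}(F\mid t)=\sum w_i^2(\tfrac12+m_i^2).
\end{align*}
Thus $0<v\le2S$ and $ES=\alpha$. The log density of $t$ has derivative
$\alpha-S$. The inequality $(z+m)(z+2m)\ge-m^2/4$ gives the key bound
\begin{equation}\label{eq:eighth}
H\ge-v/8 .
\end{equation}
In Steps 2--4, $O(\cdot)$ refers to $\alpha\to\infty$, and $p\ge1$ is an
arbitrary fixed exponent. In Steps 2 and 3 the implied constants depend only on
$p$.

\medskip\noindent\textbf{Step 1: Express the difference of the rates.}
We may assume that $\lambda>-\infty$. Regard $\phi$ as a function of $t$, with
its sign chosen so that $\psi=d\phi/dt>0$. Since $\phi$ is bounded,
$y\mapsto E\phi(y+\log G)$ is Lipschitz. By \eqref{eq:D}, so is
$\phi=P\phi/\rho$. We may therefore differentiate under the expectation to get
$E[D\psi(t')\mid t]=\rho\psi(t)$.

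Let $\hat D=E[D\mid t,t']$ and $A=\frac12\sum w_i^2(Z_i+m_i)^2$. Given $t$, $G$
and all the $|Z_i+m_i|$, each $m_i(Z_i+m_i)$ has nonnegative mean. These
variables determine $F$ and $t'$, so
\begin{equation}\label{eq:Dhat}
\hat D\ge E[A/F\mid t,t']>0 .
\end{equation}
As $\frac12w_1^2(Z_1+m_1)^2\le A\le F$, the variable $\log(A/F)$ is integrable,
and hence so is $\log\hat D$. Define
\[
R_0=\frac D{\hat D},\qquad R_1=\frac{\hat D\,\psi(t')}{\rho\,\psi(t)},\qquad
h(x)=x-1-\log|x| .
\]
Then $ER_1=1$, so $\log(\psi(t')/\psi(t))$ has an integrable positive part. By
reversibility it is symmetric, so its mean is zero. Therefore
\begin{equation}\label{eq:gap}
\log\rho-\lambda=Eh(R_1)-E\log|R_0| .
\end{equation}

\medskip\noindent\textbf{Step 2: Show that $\hat D$ is close to $v/\alpha$.}
Let $H_1=\frac12\sum w_i^3(Z_i+m_i)(Z_i+3m_i)$. By Minkowski's inequality, $H/v$
and $H_1/v$ have $L^p$ norms $O(1)$. We have
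$H-v=\frac12\sum w_i^2(Z_i^2-1+3m_iZ_i)$ and $t'=t+\log G-\log F$. For smooth
compactly supported $f$, integrating by parts first in $Z$ and then in $\log G$
gives
\[
E[(H-v)f(t')\mid t]=-E\Big[\frac{H_1}Ff'(t')\Bigm|t\Big]
=E\Big[\frac{H_1(\alpha-G)}Ff(t')\Bigm|t\Big].
\]
Thus $E[H-v\mid t,t']=E[H_1(\alpha-G)/F\mid t,t']$. Both $(\alpha-G)/F$ and
$\alpha/F-1$ have $L^p$ norms $O(\alpha^{-1/2})$, because $F$ and $G$ are
$\mathrm{Gamma}(\alpha,1)$. By H\"older's inequality the same is true of
$\alpha\hat D/v-1$. Hence the event
$\mathcal{G}=\{\hat D\ge3v/(4\alpha)\}$, which depends only on $(t,t')$,
satisfies $\Pr(\mathcal{G}^c)=O(\alpha^{-p})$ for every $p$.

\medskip\noindent\textbf{Step 3: Control the negative derivatives.}
By \eqref{eq:Dhat} and the conditional Jensen inequality,
\[
E[\log|R_0|;\mathcal{G}^c]\le E[\log|H/A|;\mathcal{G}^c].
\]
If all $m_i$ vanish, then $H=A$. Otherwise two applications of the
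Cauchy--Schwarz inequality give
\[
\frac{|H|}A\le1+\Big(\frac{\sum w_i^2m_i^2}{2A}\Big)^{1/2}\le1+\frac1{|U|},
\qquad U=\frac{\sum w_i^2m_i(Z_i+m_i)}{\sum w_i^2m_i^2}.
\]
Given $t$, $U$ is normal with mean one. Whatever its variance, its density is at
most one on $[-\frac12,\frac12]$. So $E\log^2(1+1/|U|)=O(1)$, and
$E[\log|R_0|;\mathcal{G}^c]\le O(\alpha^{-p})$ for every $p$.

Next, $E[R_0\mid t,t']=1$ gives
$E[-\log|R_0|;\mathcal{G}]=E[h(R_0);\mathcal{G}]$. On $\mathcal{G}$,
\eqref{eq:eighth} gives $R_0\ge-\alpha/(6F)$, which is at least $-1/4$ when
$F\ge2\alpha/3$. Elementary calculus, with $h(-\frac14)=\log4-\frac54>\frac18$,
shows that
\[
h(x)\ge\tfrac18\min\{1,(x-1)^2\}\quad(x\ge-\tfrac14),\qquad
h(x)\ge-2|x|\quad(x<0).
\]
Also $E[1+\alpha/F;F<2\alpha/3]=O(\alpha^{-p})$. Substituting in \eqref{eq:gap},
we obtain for every $p$
\begin{equation}\label{eq:margin}
\log\rho-\lambda\ge\tfrac18\sum_{j=0}^1E\min\{1,(R_j-1)^2\}-O(\alpha^{-p}).
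\end{equation}

\medskip\noindent\textbf{Step 4: Rule out near equality.}
If no $k_0$ exists, there is a sequence of models with $\alpha\to\infty$,
$\alpha\ge(q_0+1)/2$ and $\lambda\ge\log\rho$. Along it, call a random variable
$Q$ \emph{negligible} if $\Pr(|Q|>\alpha^{-p})=O(\alpha^{-p})$ for every $p$.
The variables $F$ and $S$ have $L^p$ norms $O(\alpha)$, so multiplying by them
preserves negligibility. A negligible variable bounded by an absolute constant
times $\alpha+S$ has mean $O(\alpha^{-p})$ for every $p$.

By \eqref{eq:margin}, $R_0-1$ and $R_1-1$ are negligible, and hence so is
$D\psi(t')/(\rho\psi(t))-1$. Generate $t''$ from the same $(t,Z)$ using an
independent copy of $G$. Taking a ratio shows that $\psi(t')/\psi(t'')-1$ is
negligible. Since $t=\log F-\log B$ with $F$ independent of $B$, the pairs
$(t'',t')$ and $(t,t')$ have the same law. So $\psi(t')/\psi(t)-1$ is
negligible. Therefore $D/\rho-1$ and $Q=H/\rho-F$ are negligible.

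Given $t$, $Q$ is a polynomial of degree at most two in Gaussian variables, so
hypercontractivity gives $E[Q^4\mid t]\le81E[Q^2\mid t]^2$. By the
Paley--Zygmund inequality, $\varepsilon(t)=E[Q^2\mid t]^{1/2}$ is negligible.
Explicitly,
\begin{equation}\label{eq:eps}
\rho^2\varepsilon^2=(v-\rho S)^2+\tfrac12\sum w_i^2(w_i-\rho)^2
+\sum w_i^2m_i^2(\tfrac32w_i-\rho)^2 .
\end{equation}
In particular, $u=v/\rho-S$ is negligible. Let a dot denote $d/dt$. From
$\dot w_i=w_i(1-w_i)$ and $\dot m_i=-w_im_i/2$ we get
\[
\dot S=S-v,\qquad
\dot v=2v-\sum w_i^3(1+3m_i^2)=2v-2\,\mathrm{Cov}(H,F\mid t).
\]
Substituting $H=\rho(F+Q)$ and $v=\rho(S+u)$ gives
\[
\dot u=(1-\rho)S+(2-\rho)u-2\,\mathrm{Cov}(Q,F\mid t).
\]
The covariance is at most $\varepsilon\sqrt{2S}$ in absolute value, so
$\dot u-(1-\rho)S$ is negligible. Moreover $|\dot v|\le2v$ and $|\dot S|\le S$,
so $|\dot u|/(1+u^2)\le1+3S$. Integration by parts against the density of $t$
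gives
\[
E\frac{\dot u}{1+u^2}=E[(S-\alpha)\arctan u].
\]
The left side is $(1-\rho)\alpha+O(\alpha^{-p})$ and the right side is
$O(\alpha^{-p})$. Hence $1-\rho=O(\alpha^{-p})$ for every $p$.

Outside an event of probability $O(\alpha^{-p})$, the second term of
\eqref{eq:eps} now puts every $w_i$ within $1/10$ of $0$ or $1$. Then
$|\frac32w_i-\rho|\ge1/4$, and the third term shows that $\sum w_i^2m_i^2$ is
negligible. So the positive part of $v-q_0/2$ is negligible. Since
$S=v/\rho-u$ and $q_0\le2\alpha$, the same holds for $S-q_0/2$. Taking
expectations gives $\alpha\le q_0/2+o(1)$, a contradiction. This proves that
$\lambda<\log\rho$ for a suitable $k_0>4$.

\medskip\noindent\textbf{Step 5: Pass from derivatives to pairs.}
Fix the model and $\lambda<\lambda_1<\lambda_2<\lambda_3<\log\rho_*$. Choose
$\epsilon\in(0,1/2)$ with $(1-2\epsilon)\lambda_1+2\epsilon\log L<\lambda_2$,
and $\delta>0$ with $E\log(|D|\vee\delta)<\lambda_1$. By uniform ergodicity, the
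weak law of large numbers for the bounded variable $\log(|D|\vee\delta)$ holds
uniformly in the initial value. We can therefore fix $n$ such that, at each $t$,
the derivative of the $n$-step map is at most $\frac12e^{n\lambda_1}$ in
absolute value with probability at least $1-\epsilon$.

For fixed $Z$, \eqref{eq:D} shows that $D\to0$ as $t\to\pm\infty$. So the
derivative of the $n$-step map is uniformly continuous. Choose $\eta>0$ such
that, with probability at least $1-\epsilon$, it oscillates by at most
$\frac12e^{n\lambda_1}$ on every interval of length $\eta$. For a CRN pair
$(t_j,\tilde t_j)$ put $\Delta_j=\min\{1,|t_{jn}-\tilde t_{jn}|/\eta\}$. For all
sufficiently small $\vartheta>0$, on the event $\{\Delta_j<1\}$,
\begin{equation}\label{eq:near}
E[\Delta_{j+1}^\vartheta\mid\mathcal{F}_{jn}]
\le\big((1-2\epsilon)e^{\vartheta n\lambda_1}+2\epsilon L^{\vartheta n}\big)
\Delta_j^\vartheta\le e^{\vartheta n\lambda_2}\Delta_j^\vartheta .
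\end{equation}

For distant pairs, note that $B(t,Z)$ extends continuously to
$t\in[-\infty,\infty]$ and takes its minimum value $b$ at $Z=-m(t)$. By the
intermediate value theorem, every pair $t,\tilde t$ has
$B(t,Z)=B(\tilde t,Z)$ for some $Z$. Hence the probability that
$|\log B(t,Z)-\log B(\tilde t,Z)|<\eta L^{-n}/2$ is positive. It is lower
semicontinuous on the compact set $[-\infty,\infty]^2$, so it is bounded below.
Thus, from any pair, $\Delta_{j+1}\le1/2$ with probability bounded below.

Combining this with \eqref{eq:near} for one fixed $\vartheta_0$ gives
$\Pr(\Delta_j=1)\le E\Delta_j^{\vartheta_0}\le\kappa^j$ for some $\kappa<1$. Now
take $\vartheta$ so small that $e^{\vartheta n\lambda_2}>\kappa$. Then
\[
E\Delta_{j+1}^\vartheta\le e^{\vartheta n\lambda_2}E\Delta_j^\vartheta+\kappa^j,
\qquad\text{so}\qquad E\Delta_j^\vartheta\le Ce^{\vartheta jn\lambda_2}.
\]
Markov's inequality, with $|D|\le L$ for the intermediate times, gives
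\[
\Pr\big(|t_N-\tilde t_N|>e^{N\lambda_3}\big)\le Ce^{-cN}.
\]
Finally, \eqref{eq:crn} and \eqref{eq:red} give
\[
|\sigma_N^2-\tilde\sigma_N^2|\le(\bar B_N/G_N)|t_N-\tilde t_N|,\qquad
\|\beta_N-\tilde\beta_N\|\le C(1+\|Z_N\|)|t_{N-1}-\tilde t_{N-1}|,
\]
where a tilde marks the second copy and $\bar B_N$ is the bound $\bar B$ at step
$N$. Both random prefactors have finite means that do not depend on $N$. Since
$e^{\lambda_3}<\rho_*$, one more use of Markov's inequality gives
\eqref{eq:outrun}. The lower bound \eqref{eq:lower} for $(\beta_N,\sigma_N^2)$
follows from the one for $\sigma_N^2$ in Lemma \ref{lem:mono}.
\end{proof}

\end{document}
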